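# Tracking Error of Recursive Min-Max Parameter Estimation with Bounded Data Uncertainties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper deals with the recursive min-max estimator of Sayed, Garulli and Chandrasekaran, which replaces the solution of a secular equation by one fixed-point iteration per sample. We determine how much error the estimator can accumulate. We assume that the problem is nondegenerate at every instant, that the uncertainty bound is nondecreasing, and that the recursion starts from the exact solution. Let $n$ be the number of parameters, and let $\Lambda$ be the logarithmic growth of the product of the uncertainty bound and the optimal cost. If nondegeneracy holds with a fixed margin, the relative errors of the estimates sum to $O(\sqrt\Lambda+\Lambda\ln(n+1))$, whatever the number of samples and the size of the data. At margin $1/100$, this order is attained for every $n$ and $\Lambda$. The logarithm of the dimension enters through the derivative of a Cholesky factor. Without a margin, the error over $N$ samples can be of order $N$. The accumulated logarithmic excess cost is then still $O(\sqrt N)$ when $n$, $\Lambda$ and the logarithmic range of the secular root are bounded, and this order is also attained.

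## I. INTRODUCTION

A recursive estimator is useful only if it stays close to the batch estimator that it replaces. Recursive least-squares (RLS) reproduces its batch solution exactly. The situation is different for min-max estimation with bounded data uncertainties [1,2]. There the batch solution is a regularized least-squares estimate whose regularization parameter is the root of a secular equation, and the root moves with every new sample.

In [3], Sayed, Garulli and Chandrasekaran proposed to follow the root with one fixed-point iteration per sample; related schemes appear in [4,5]. They proved that the iteration converges when the data are held fixed, and observed in simulations that it also tracks the moving root. We ask how large the accumulated tracking error can be when the data are arbitrary.

Two lines of later work bear on this question. With fixed data, the iteration is a reweighted least-squares method, and convergence rates for such methods are known (e.g., [6]). With changing data, there are general bounds for algorithms that take one step per sample [7,8]. These bounds take the motion of the exact solution as given, through a bound on its drift or through its path length. They leave open how far the solution can move. Moreover, the path length of the exact estimate is too crude a measure here: it can be of order $\sqrt n$ on data for which the recursion makes no error at all.

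In this paper we bound the motion of the secular root a priori. The main result, Thm. 3, states that under a nondegeneracy margin the logarithm of the root has total variation $O(\sqrt\Lambda+\Lambda\ln(n+1))$. No statistical model, bound on the regressors, or excitation condition is needed beyond the margin. The tracking bound follows in Thm. 4. Thm. 6 shows that both bounds have the right order, and Thms. 5 and 7 treat the case of no margin. We know of no earlier a priori bound on this variation or on the accumulated error of the recursion.

The proofs use the innovations form of RLS (e.g., [9]) and the logarithmic bound for triangular truncation, which goes back to Macaev [10]. That bound has been applied to perturbations of Cholesky factors in [11] and, with the rank in place of the size, to the Kaczmarz method in [12]. The additional difficulty here is that the regularization parameter follows the data, so that each innovation is evaluated at a different parameter value.

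## II. PROBLEM FORMULATION

Let $A_t\in\mathbf R^{t\times n}$ have rows $a_1^T,\dots,a_t^T$, let $b_t=\mathrm{col}\{y_1,\dots,y_t\}$, and let $\eta_t>0$. Unmarked norms are Euclidean or 2-induced. The worst-case residual of a vector $x$ is

$$\mathcal L_t(x)=\max_{\|\delta A\|\le\eta_t}\|(A_t+\delta A)x-b_t\|=\|A_tx-b_t\|+\eta_t\|x\|.$$

Denote its minimum by $L_t$, and define

$$x_t(\alpha)=(A_t^TA_t+\alpha I)^{-1}A_t^Tb_t,\qquad f_t(\alpha)=\eta_t\,\frac{\|A_tx_t(\alpha)-b_t\|}{\|x_t(\alpha)\|}.$$

We recall the following result from [1].

**Theorem 1.** *Assume that $A_t$ has full column rank, that $b_t$ is not in its column span, and that $\eta_t<\|A_t^Tb_t\|/\|b_t\|$. Then $\alpha=f_t(\alpha)$ has a unique positive root $\hat\alpha_t$, and $\hat x_t=x_t(\hat\alpha_t)$ is the unique minimizer of $\mathcal L_t$.*

We call a stream *admissible* if these assumptions hold for $t_0\le t\le N$ and $\eta_t$ is nondecreasing. The last requirement is natural, since the norm of a perturbation cannot decrease when a row is appended. All streams below are admissible. In particular, $L_t$ is nondecreasing.

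The recursion of [3], with $p\ge1$ iterations per sample, is

$$\bar\alpha_{t_0}=\hat\alpha_{t_0},\qquad \bar\alpha_t=\underbrace{f_t\circ\cdots\circ f_t}_{p}\,(\bar\alpha_{t-1}),\qquad \bar x_t=x_t(\bar\alpha_t).\tag{1}$$

The Iterative Min-Max Algorithm of [3] is the case $p=1$. We study the variation of the root, the accumulated relative error, and the accumulated excess cost:

$$\mathcal V=\sum_t\Big|\ln\frac{\hat\alpha_t}{\hat\alpha_{t-1}}\Big|,\qquad 
\mathcal E=\sum_t\frac{\|\bar x_t-\hat x_t\|}{\max\{\|\bar x_t\|,\|\hat x_t\|\}},\qquad 
\mathcal R=\sum_t\ln\frac{\mathcal L_t(\bar x_t)}{L_t}.$$

The sums run over $t_0<t\le N$. The growth of the problem is measured by

$$\omega(s,t)=\ln\frac{\eta_tL_t}{\eta_sL_s},\qquad \Lambda=\omega(t_0,N).$$

For example, $\Lambda=O(\ln N)$ when $\eta_t$ and $L_t$ grow polynomially.

Let $d_t=\min_x\|A_tx-b_t\|$. The last two assumptions of Thm. 1 say that $d_t\neq0$ and $\hat x_t\ne0$. We say that the stream has *margin* $\gamma>0$ if they hold in the quantitative form

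$$d_t\ge\gamma L_t,\qquad \eta_t\|\hat x_t\|\ge\gamma L_t,\qquad t_0\le t\le N.\tag{2}$$

Necessarily $\gamma\le1/2$. We write $\ell=\ln(1/\gamma)$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change from line to line. In Thms. 5–7 they are absolute.

## III. A CONTRACTION IN THE LOGARITHMIC SCALE

We drop the index $t$ in this section. Put $u=\ln\alpha$, $\hat u=\ln\hat\alpha$, and let a dot denote $d/du$. Define

$$V(u)=\min_x\big(\|Ax-b\|^2+\alpha\|x\|^2\big)=b^T(I+AA^T/\alpha)^{-1}b,$$

$$w=\frac{\dot V}{V}=\frac{\alpha\|x(\alpha)\|^2}{V},\qquad \sigma=\frac{\eta^2}{\eta^2+\alpha},\qquad \Phi=\ln V+\ln\Big(1+\frac{\eta^2}{\alpha}\Big),\qquad g=\ln f.$$

Both $w$ and $\sigma$ lie in $(0,1)$. With $\operatorname{logit}w=\ln\frac{w}{1-w}$, the definitions give

$$u-g=\tfrac12(\operatorname{logit}w-\operatorname{logit}\sigma),\qquad \dot\Phi=w-\sigma.\tag{3}$$

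By the Cauchy–Schwarz inequality, $2\ln\mathcal L(x(\alpha))\le\Phi(u)$, with equality when $\alpha=f(\alpha)$. At the root we therefore have

$$\Phi(\hat u)=2\ln L=\min\Phi,\qquad w(\hat u)=\sigma(\hat u)=\frac{\eta\|\hat x\|}{L},\qquad V(\hat u)=(1-w(\hat u))L^2.\tag{4}$$

**Lemma 1.** *For every $u$,*

$$\frac{\alpha}{\alpha+\|A\|^2}\le\dot g\le1-\frac{d^2w}{V},\qquad \Big|\frac{d}{du}\operatorname{logit}w\Big|\le1,\qquad\Big|\frac d{du}\ln\frac wV\Big|\le1.\tag{5}$$

*Hence $g(u)$ lies between $u$ and $\hat u$, and $\dot\Phi(u)$ has the sign of $u-\hat u$. Moreover,*

$$\Phi(u)-\Phi(\hat u)\le\min\big\{|u-\hat u|,\ \tfrac14(u-\hat u)^2,\ 2|u-g(u)|\big\}.\tag{6}$$

*Proof:* Let $s_i$ be the eigenvalues of $AA^T$, and let $\beta_i$ be the coordinates of $b$ in an orthonormal eigenbasis. Put $z_i=s_i/(s_i+\alpha)$. Then $V=\sum\beta_i^2(1-z_i)$ and $\dot z_i=-z_i(1-z_i)$.

Let $z$ be a random variable that equals $z_i$ with probability $\beta_i^2(1-z_i)/V$. Differentiating $V$ twice gives $w=\mathrm Ez$ and $\dot w=2\operatorname{Var}z-w(1-w)$. Therefore

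$$\dot g=1-\frac{\operatorname{Var}z}{w(1-w)}=\frac{\mathrm E\,z(1-z)}{w(1-w)},\qquad \frac d{du}\ln\frac wV=\frac{2\operatorname{Var}z}{w}-1.$$

We have $0\le\operatorname{Var}z\le w(1-w)$ and $\mathrm E\,z(1-z)\ge w\min_i(1-z_i)$. Since $z=0$ with probability $d^2/V$, we also have $\operatorname{Var}z\ge w^2d^2/V$. This proves (5), and the next two assertions follow from (5) and (3).

The first two bounds in (6) follow from $|\dot\Phi|\le1$ and $\ddot\Phi\le w(1-w)+\sigma(1-\sigma)\le1/2$. For the third, let $u>\hat u$ and $\varsigma=u-g(u)$. The function $v-g(v)$ is nondecreasing, so (3) gives $w(v)\le\sigma(v-2\varsigma)$ on $[\hat u,u]$. Hence

$$\Phi(u)-\Phi(\hat u)\le\int_{-\infty}^{\infty}[\sigma(v-2\varsigma)-\sigma(v)]\,dv=2\varsigma.$$

The case $u<\hat u$ is symmetric. ■

Under (2), relation (4) gives $\gamma\le w(\hat u)\le1-\gamma$. Consequently,

$$|\hat u-2\ln\eta|\le\ell,\qquad \gamma L^2\le V(\hat u)\le L^2.\tag{7}$$

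**Theorem 2.** *Assume (2), and let $q=1-\gamma^3/(1+6\ell)$. Then, with $y=u-\hat u$,*

$$|u-g(u)|\ge\frac{\gamma^3|y|}{1+|y|}\quad\text{for all }y,\qquad |g(u)-\hat u|\le q|y|\quad\text{for all }y\le6\ell.$$

*Proof:* At the root, $d^2w/V\ge\gamma^3$. By (5), $1-\dot g(u)\ge\gamma^3e^{-|y|}$. Integrating and using $1-e^{-|y|}\ge|y|/(1+|y|)$ gives the first inequality. It also gives the second for $|y|\le6\ell$.

For $y<-6\ell$, we have $\alpha\|x(\alpha)\|^2\le V(u)\le L^2$. By (2) and (7),

$$f(\alpha)^2\ge\eta^2\alpha\,d^2/L^2\ge\gamma^3\alpha\hat\alpha.$$

Thus $0\le\hat u-g(u)\le(|y|+3\ell)/2\le\frac34|y|\le q|y|$. ■

## IV. THE MOTION OF THE SECULAR ROOT

We begin with the known bound on triangular truncation (see [10,12]). The short proof is the classical trace argument modeled on M. Riesz's proof for conjugate functions.

**Lemma 2.** *If $W$ is real and lower triangular and $W+W^T$ has rank at most $k$, where $k\ge1$, then $\|W\|\le(2\ln k+9)\|W+W^T\|$.*

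*Proof:* Write $W=X+Y$ with $X$ symmetric and $Y$ skew-symmetric. Choose $j\equiv2\pmod4$ in $[\ln k,\ln k+4]$, and let $\|\cdot\|_j$ be the Schatten norm. Then $\operatorname{tr}W^j\ge0$ and $\operatorname{tr}Y^j=-\|Y\|_j^j$. Expanding $(X+Y)^j$ and applying Hölder's inequality to the remaining terms gives

$$2\|Y\|_j^j\le(\|X\|_j+\|Y\|_j)^j.$$

Hence $\|Y\|\le j\|X\|_j/\ln2\le ej\|X\|/\ln2$, and the claim follows. ■

Set $\lambda=2\ln(2n)+9$. Introduce the Cholesky factorization and the normalized innovations

$$I+A_tA_t^T/\alpha=GG^T,\qquad \nu=G^{-1}b_t.$$

Since $G$ is lower triangular, the entry $\nu_r(u)$ does not depend on $t\ge r$. Thus $V_t=\sum_{r\le t}\nu_r^2$. Differentiating $V_r=V_{r-1}+\nu_r^2$ gives

$$w_r-w_{r-1}=\frac{2\nu_r\dot\nu_r-w_{r-1}\nu_r^2}{V_r}.\tag{8}$$

The next lemma allows each innovation to be evaluated at its own value of $u$.

**Lemma 3.** *For every $u$, $\sum_{r\le t}\dot\nu_r(u)^2\le\lambda^2V_t(u)$. Moreover, if $s<t$ and $|u_r-u|\le1/\lambda$ for $s<r\le t$, then*

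$$\Big(\sum_{s<r\le t}\dot\nu_r(u_r)^2\Big)^{1/2}\le40\Big(\lambda\sqrt{V_t(u)-V_s(u)}+\sqrt{V_t(u)}\Big).\tag{9}$$

*Proof:* Define

$$W=-G^{-1}\dot G,\qquad Z=G^{-1}(A_tA_t^T/\alpha)G^{-T}=I-G^{-1}G^{-T}.$$

The matrix $W$ is lower triangular, while $0\le Z\le I$ and $\operatorname{rank}Z\le n$. Differentiation gives

$$W+W^T=Z,\qquad \dot\nu=W\nu,\qquad \dot Z=(W-\tfrac12I)Z+Z(W-\tfrac12I)^T.$$

By Lemma 2, $\|W\|\le\lambda$, which proves the first claim. The matrix $\dot Z=\dot W+\dot W^T$ has rank at most $2n$ and norm at most $3\lambda$. A second use of Lemma 2 gives $\|\dot W\|\le3\lambda^2$.

Partition $\nu=\mathrm{col}\{\nu_{(1)},\nu_{(2)}\}$ after entry $s$, and partition the matrices accordingly. The off-diagonal block of $W$ is $W_{21}=Z_{21}$. It has norm at most one, with no logarithmic factor. Put $\chi=\lambda\|\nu_{(2)}\|+\|\nu\|$. From $\dot\nu_{(2)}=W_{22}\nu_{(2)}+Z_{21}\nu_{(1)}$ we obtain

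$$\|\dot\nu_{(2)}\|\le\chi,\qquad 
\|\ddot\nu_{(2)}\|\le3\lambda^2\|\nu_{(2)}\|+\lambda\chi+3\lambda\|\nu\|+\lambda\|\nu\|\le5\lambda\chi.$$

The function $\chi$ is locally Lipschitz, with $|\dot\chi|\le2\lambda\chi$ almost everywhere. Hence $\chi(v)\le e^{2\lambda|v-u|}\chi(u)$. By Minkowski's inequality, the left side of (9) is at most

$$\|\dot\nu_{(2)}(u)\|+\int_{u-1/\lambda}^{u+1/\lambda}\|\ddot\nu_{(2)}(v)\|\,dv\le(5e^2-4)\chi(u)\le40\chi(u).\qquad■$$

We can now establish the central result.

**Theorem 3.** *Every admissible stream with margin $\gamma$ satisfies*

$$\mathcal V\le C\big(\sqrt\Lambda+\Lambda\ln(n+1)\big).$$

*Proof:* We first compare two instants, then bound the variation over a short window, and finally add the windows.

*Two instants.* Let $s<t$ and $\omega=\omega(s,t)$. For each $u$, $\Phi_t(u)$ is nondecreasing in $t$. By (4),

$$\Phi_s(\hat u_s)\le\Phi_s(\hat u_t)\le\Phi_t(\hat u_t)\le\Phi_s(\hat u_s)+2\omega.\tag{10}$$

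Since $\ln(V_t/V_s)\le\Phi_t-\Phi_s$, it follows that

$$V_t(\hat u_t)-V_s(\hat u_t)\le2\omega V_t(\hat u_t).\tag{11}$$

For $|y|\le2+2\ell$, the logits of $w_s$ and $\sigma_s$ at $\hat u_s+y$ are at most $2+3\ell$ in absolute value, by (5) and (7). Therefore (3) and Thm. 2 give

$$|\dot\Phi_s(\hat u_s+y)|\ge c|y|,\qquad |y|\le2+2\ell.\tag{12}$$

By (7), $|\hat u_t-\hat u_s|\le2\omega+2\ell$. If $\omega\le1$, we can thus integrate (12) and use (10) to get $|\hat u_t-\hat u_s|^2\le C\omega$. In all cases,

$$|\hat u_t-\hat u_s|\le C_1\max\{\sqrt\omega,\omega\},\tag{13}$$

where $C_1\ge1$ depends only on $\gamma$.

*A short window.* Call $(s,t]$ short if $\omega=\omega(s,t)\le(C_1\lambda)^{-2}$. Let $s<r\le t$ and $\omega_r=\omega(r-1,r)$. We have $\dot\Phi_r(\hat u_r)=0$ and $|\sigma_r-\sigma_{r-1}|\le\omega_r/2$. Using (12), then (3), and then (8) with (11), we find

$$c|\hat u_r-\hat u_{r-1}|\le\big|\dot\Phi_r(\hat u_r)-\dot\Phi_{r-1}(\hat u_r)\big|\le3\omega_r+2\sqrt{2\omega_r}\,\frac{|\dot\nu_r(\hat u_r)|}{\sqrt{V_r(\hat u_r)}}.\tag{14}$$

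By (7), $V_r(\hat u_r)\ge\gamma e^{-2}L_t^2$. By (13), $|\hat u_r-\hat u_t|\le1/\lambda$. Lemma 3 with $u=\hat u_t$, together with (11), gives

$$\Big(\sum_{s<r\le t}\dot\nu_r(\hat u_r)^2\Big)^{1/2}\le40(\lambda\sqrt{2\omega}+1)L_t\le100L_t.$$

Summing (14) and applying the Cauchy–Schwarz inequality, we conclude that

$$\sum_{s<r\le t}|\hat u_r-\hat u_{r-1}|\le C\sqrt\omega.\tag{15}$$

*Adding the windows.* Starting from $t_0$, repeatedly remove the longest short window, or a single step if no nonempty window is short. Any two consecutive windows have combined growth greater than $(C_1\lambda)^{-2}$. The number of windows is therefore $k\le1+2C_1^2\lambda^2\Lambda$.

By (13) and (15), a window of growth $\omega$ contributes at most $C(\sqrt\omega+\omega)$ to $\mathcal V$. The growths add up to $\Lambda$, so

$$\mathcal V\le C(\sqrt{k\Lambda}+\Lambda)\le C(\sqrt\Lambda+\lambda\Lambda).\qquad■$$

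## V. TRACKING BY THE RECURSIVE MIN-MAX ESTIMATOR

Write $\bar u_t=\ln\bar\alpha_t$, $\epsilon_t=|\bar u_t-\hat u_t|$ and $\Delta_t=|\hat u_t-\hat u_{t-1}|$. By Lemma 1, $\bar u_t$ lies between $\bar u_{t-1}$ and $\hat u_t$.

For $\alpha<\alpha'$, we have $x(\alpha)-x(\alpha')=(\alpha'-\alpha)(A^TA+\alpha'I)^{-1}x(\alpha)$ and $\|x(\alpha)\|\ge\|x(\alpha')\|$. Hence

$$\frac{\alpha'-\alpha}{\|A\|^2+\alpha'}\le\frac{\|x(\alpha)-x(\alpha')\|}{\|x(\alpha)\|}\le\ln\frac{\alpha'}{\alpha}.\tag{16}$$

**Theorem 4.** *On every admissible stream with margin $\gamma$, recursion (1) satisfies*

$$\mathcal E\le Cq^p\big(\sqrt\Lambda+\Lambda\ln(n+1)\big),\qquad \mathcal R\le Cq^p\Lambda,$$

*where $q<1$ is the constant of Thm. 2.*

*Proof:* By (7) and the monotonicity of $\eta_t$, we have $\bar u_{t-1}\le\max_{s<t}\hat u_s\le\hat u_t+2\ell$. Thm. 2 therefore applies to all $p$ iterations. With $Q=q^p$,

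$$\epsilon_t\le Q(\epsilon_{t-1}+\Delta_t),\qquad\epsilon_{t_0}=0.\tag{17}$$

Thus $\sum\epsilon_t\le Q\mathcal V/(1-q)$. The first bound follows from (16) and Thm. 3.

For the second bound, let $h(y)=\sqrt{1+y^2}-1$ for $y\ge0$. This function is increasing and convex, and $\frac13\min\{y,y^2\}\le h(y)\le\min\{y,y^2\}$. By (17),

$$h(\epsilon_t)\le Qh(\epsilon_{t-1})+(1-Q)\,h\Big(\frac{Q\Delta_t}{1-Q}\Big).$$

Summing over $t$ and using (13), we get

$$\sum h(\epsilon_t)\le\sum h\Big(\frac{Q\Delta_t}{1-Q}\Big)\le CQ\sum\min\{\Delta_t,\Delta_t^2\}\le CQ\Lambda.$$

Finally, $\mathcal R\le\frac12\sum[\Phi_t(\bar u_t)-\Phi_t(\hat u_t)]\le\frac32\sum h(\epsilon_t)$ by (6). ■

The excess cost can still be controlled when no margin is available. Let $J$ be the smallest interval containing all the $\hat u_t$. Its length is $D=\ln(\max_t\hat\alpha_t/\min_t\hat\alpha_t)$.

**Theorem 5.** *On every admissible stream, and for every $p\ge1$,*

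$$\mathcal R\le C\sqrt{N\ln(n+1)}\,(1+\Lambda+D)^{3/2}.$$

*Proof:* All the $\bar u_t$ lie in $J$. Put $\Omega=1+\Lambda+D$ and $\Gamma_t(u)=\Phi_t(u)-\Phi_t(\hat u_t)$. For $u\in J$, (6) gives

$$\ln(V_N/V_{t_0})\le\Phi_N-\Phi_{t_0}\le2\Lambda+D.$$

Fix $u\in J$ and group the instants $t$ by the integer part of $\ln V_t(u)$. There are at most $2\Omega$ groups. By (8) and the first part of Lemma 3, each contributes at most $e(2\lambda+1)$ to $\sum|w_t-w_{t-1}|$. Also $\sum|\sigma_t-\sigma_{t-1}|\le1$, because $\sigma_t$ is monotone in $t$.

It follows that $\xi_t=\max_J(\Phi_t-\Phi_{t-1})$ satisfies, for any $u_0\in J$,

$$\sum_t\xi_t\le\Phi_N(u_0)-\Phi_{t_0}(u_0)+\int_J\sum_t|\dot\Phi_t-\dot\Phi_{t-1}|\,du\le\Xi:=C\lambda\Omega^2.$$

We may assume $\Xi\ge D$.

Given $\delta>0$, group the instants into phases by the integer part of $\delta^{-1}\sum_{r\le t}\xi_r$. There are at most $1+\Xi/\delta$ phases. If $s$ is the first instant of a phase, then $0\le\Phi_t-\Phi_s\le\delta$ on $J$ throughout that phase. Hence the interval

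$$J'=\{u\in J:\Gamma_s(u)\le\delta\}$$

contains every $\hat u_t$ of the phase, and $\Gamma_t\le2\delta$ on $J'$. In particular, the distance from $\bar u_t$ to $J'$ never increases during the phase.

Suppose that $\Gamma_t(\bar u_t)>2\delta$. Then $\bar u_t\notin J'$, so at time $t$ this distance has decreased by $|\bar u_t-\bar u_{t-1}|$. By (6),

$$|\bar u_t-\bar u_{t-1}|\ge|g_t(\bar u_{t-1})-\bar u_{t-1}|\ge\tfrac12\Gamma_t(\bar u_{t-1})\ge\tfrac12\Gamma_t(\bar u_t)>\delta.$$

This can happen at most $D/\delta$ times per phase, and it never happens if $\delta>\Xi$. The term of index $t$ in $\mathcal R$ is at most $\frac12\Gamma_t(\bar u_t)$. Thus at most $2\Xi D/\delta^2$ terms exceed $\delta$, and

$$\mathcal R\le\int_0^\infty\min\{N,\,2\Xi D/\delta^2\}\,d\delta=2\sqrt{2N\Xi D}.\qquad■$$

## VI. WORST-CASE EXAMPLES

We first show that Thm. 3 and the error bound of Thm. 4 have the right order in both $n$ and $\Lambda$.

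**Theorem 6.** *There are absolute constants $c,\kappa>0$ with the following property. For every $n\ge1$ and $\Lambda_0>0$, there is an admissible stream with margin $1/100$ and $\Lambda\le\Lambda_0$ such that, for every $p\ge1$,*

$$\mathcal V\ge c\big(\sqrt{\Lambda_0}+\Lambda_0\ln(n+1)\big),\qquad \mathcal E\ge c\,\kappa^p\big(\sqrt{\Lambda_0}+\Lambda_0\ln(n+1)\big).$$

*Proof:* Write $x=\mathrm{col}\{x_1,x'\}$ with $x'\in\mathbf R^{n-1}$. Start at $t_0=n+1$ with

$$[A\ \ b]=\begin{bmatrix}10&0&10.1\\0&I_{n-1}&0\\0&0&\sqrt{2.99}\end{bmatrix},\qquad\eta=\frac1{\sqrt3}.$$

At $u=0$ we have $x_1=1$, $V=4$ and $w=\sigma=1/4$. Hence $\hat u_{t_0}=0$. We describe three continuations, with a parameter $0<\varepsilon\le1$. In the first two, $\eta$ is unchanged. By Lemma 1 and (3), as long as $\eta$ is unchanged,

$$|\hat u_t|\ge|g_t(0)|\ge2|w_t(0)-\tfrac14|.\tag{18}$$

*(a) A single sample.* Append the row $[1\ \ 0\ \ 1-\varepsilon]$. At $u=0$, this gives $x_1=1-\varepsilon/102$ and $4\le V\le4+\varepsilon^2$. Thus $w\le\frac14(1-\varepsilon/102)$, and (18) gives $\mathcal V\ge\varepsilon/204$. Evaluating $\Phi$ at $u=0$ shows that $\Lambda\le\varepsilon^2/8$.

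*(b) An oscillating root.* Let $n\ge5$, $k=\lfloor(n-1)/2\rfloor$ and $m=2k$. Let $S$ be the $k\times k$ matrix with zero diagonal and $S_{il}=1/(i-l)$ for $i\neq l$. Hilbert's inequality states that $\|S\|\le\pi$ [13]. Define the symmetric matrices

$$H=S\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad M=\tfrac12I-\tfrac1{4\pi}H.$$

Then $\frac14I\le M\le\frac34I$. Factor $M=F^{-1}F^{-T}$ with $F$ lower triangular. The eigenvalues of $FF^T$ lie in $[4/3,4]$. With $\mathbf 1$ the vector of ones, put

$$B=[2(FF^T-I)]^{1/2},\qquad v=\frac{\varepsilon}{\sqrt m}F\mathbf 1.$$

Pad $B$ with a zero column if $m<n-1$, and append the rows of $[0\ \ B\ \ v]$ one at a time.

Let a subscript $j$ denote the first $j$ rows of $B$ and $v$, or the leading $j\times j$ block of $F$, $M$ and $H$. After $j$ rows, at $u=0$, the vector $x'$ minimizes $\|B_jx'-v_j\|^2+2\|x'\|^2$. Since $I+B_jB_j^T/2=F_jF_j^T$, the minimum is $j\varepsilon^2/m$, and the squared residual $\|B_jx'-v_j\|^2$ is $(\varepsilon^2/m)\mathbf1^TM_j\mathbf1$. The coordinate $x_1=1$ is unaffected. Consequently,

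$$V=4+\frac{j\varepsilon^2}m\le5,\qquad w-\frac14=\frac{\varepsilon^2\,\mathbf1^TH_j\mathbf1}{8\pi mV}.$$

For even $j$, $\mathbf1^TH_j\mathbf1=0$, and the root is exactly $\hat u=0$. For $j=2i+1$, $\mathbf1^TH_j\mathbf1=2h_i$, where $h_i=1+\frac12+\dots+\frac1i$. By (18),

$$\mathcal V\ge\sum_{i=1}^{k-1}\frac{\varepsilon^2h_i}{10\pi m}=\frac{\varepsilon^2(h_k-1)}{20\pi}\ge c\,\varepsilon^2\ln(n+1).$$

Again $\Lambda\le\varepsilon^2/8$.

*(c) Repeated rounds.* Carry out (b) with $\varepsilon=1$. If $n\le4$, skip this step and take $B$ and $v$ to be zero. Since $\|[B\ \ v]\|^2\le10$, the matrix

$$15\operatorname{diag}(I_{n-1},2.99)-[B\ \ v]^T[B\ \ v]$$

is positive semidefinite. Append the rows of its square root, each preceded by a zero. Finally, append $\sqrt{15}\,[10\ \ 0\ \ 10.1]$ and, at the same instant, multiply $\eta$ by 4.

The Gram matrix of $[A\ \ b]$ is now exactly 16 times its initial value. The estimation problem depends on the data only through this matrix, so it is the initial problem scaled by 4. We can therefore repeat the round with all rows multiplied by 4. Each round adds $\ln16$ to $\Lambda$ and moves $\hat u$ by $\ln16$. Together with (b), this shows that each round adds at least $c\ln(n+1)$ to $\mathcal V$.

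*The margin.* By scaling, it suffices to consider (a), (b), and the first round of (c) before its last row. In these cases the first column of $A$ is orthogonal to the others, and

$$\|b\|\le41,\qquad \|A^Tb\|\ge101,\qquad d\ge\sqrt{2.99},\qquad x_1(\alpha)\ge\frac{101}{101+\alpha}.$$

The stream is thus admissible. Since $\eta\|b\|<24$, the secular equation gives $\hat\alpha\le24(101+\hat\alpha)/101$. Hence $\|\hat x\|\ge77/101$. Together with $L\le41$, this proves (2) with $\gamma=1/100$.

*The choice of stream.* If $\Lambda_0\ge\ln16$, use $\lfloor\Lambda_0/\ln16\rfloor$ rounds of (c). Otherwise take $\varepsilon^2=\min\{1,\Lambda_0\}$, and use (a) if $n\le4$ and the better of (a) and (b) if $n\ge5$. This proves the bound on $\mathcal V$.

*The error.* In all these streams, $\|A_t\|^2\le4800\eta_t^2\le C\hat\alpha_t$ and $\Delta_t\le C$, by (7). By (17), also $\epsilon_t\le C$ and $|\bar u_{t-1}-\hat u_t|\le C$. The lower bound in (5) then gives $\dot g_t\ge\kappa$ between $\bar u_{t-1}$ and $\hat u_t$, for an absolute $\kappa\in(0,1)$. It follows that

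$$\epsilon_t\ge\kappa^p|\bar u_{t-1}-\hat u_t|\ge\kappa^p(\Delta_t-\epsilon_{t-1}).$$

Summing gives $\sum\epsilon_t\ge\kappa^p\mathcal V/2$. The lower bound in (16) gives $\mathcal E\ge c\sum\epsilon_t$. ■

**Remark.** By Thms. 4 and 6, at margin $1/100$ and fixed $\Lambda>0$, the number of iterations per sample needed to keep $\mathcal E$ bounded as $n\to\infty$ is of exact order $\ln\ln n$. Also, if $H$ is replaced by zero in (b), then the root never moves and $\mathcal E=0$, while $\hat x_t$ travels the distance $\varepsilon\sqrt m/2$. This is the example mentioned in the Introduction.

We conclude by showing that the margin cannot be dropped from Thm. 4, and that the order $\sqrt N$ in Thm. 5 is attained.

**Theorem 7.** *For all integers $p,m\ge1$, there is an admissible stream with $n=1$, $N=2m^2+2$, $\Lambda\le1$ and $D=\ln2$ for which*

$$\mathcal E\ge cN,\qquad\mathcal R\ge c\sqrt N/p.$$

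*Proof:* Let $\delta=1/(400pm)$. Start at $t_0=2$ with the rows $[1\ \ 1]$ and $[0\ \ \sqrt\delta]$, and call this phase 0. For $0\le j\le2m$, put $\zeta_j=1-j/(4m)$.

Each phase $j=1,\dots,2m$ has $m$ samples. The first has $a=y=(\zeta_j^{-1}-\zeta_{j-1}^{-1})^{1/2}$, and the others are zero. Throughout phase $j$, with $\beta=1/\alpha$,

$$x(\alpha)=\frac{\beta}{\beta+\zeta_j},\qquad\frac{f(\alpha)^2}{\alpha^2}=\eta^2\big[\zeta_j+\delta(\zeta_j+\beta)^2\big].$$

Let $\beta_j=1$ for even $j$ and $\beta_j=2$ for odd $j$. In phase $j$, choose

$$\eta^{-2}=\zeta_j+\delta(\zeta_j+\beta_j)^2.$$

Then $\eta$ is nondecreasing, because $9\delta\le1/(4m)$. Also $\eta^{-2}>\zeta_j+\delta\zeta_j^2=\|b\|^2/\|A^Tb\|^2$. The stream is therefore admissible, with $\hat\alpha=1/\beta_j$ and $D=\ln2$. The bounds

$$L_{t_0}\ge\eta_{t_0}\ge(1+9\delta)^{-1/2},\qquad \eta_N^2\le2,\qquad L_N^2\le2+\delta$$

give $\Lambda\le1$.

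All iterates lie in $\frac12\le\alpha\le1$, where $|g(u)-u|\le9\delta$. Over two consecutive phases, $\bar u_t$ thus moves by at most $18pm\delta<1/20$, while the two roots differ by $\ln2$. Hence $\epsilon_t\ge1/4$ throughout at least one phase in each such pair. This accounts for at least $m^2$ instants.

On the same range, $|dx/du|=x(1-x)\ge4/25$. At each of these instants, therefore, $|\bar x_t-\hat x_t|\ge1/25$. Since both estimates lie in $(0,1)$, we get $\mathcal E\ge m^2/25$.

Finally, $\mathcal L_t(x)=\sqrt{(1-x)^2/\zeta_j+\delta}+\eta x$ on $[0,1]$. Its second derivative there is at least $\delta/6$, and $L_t\le2$. Each of the same instants thus contributes at least $c\delta$ to $\mathcal R$, and $\mathcal R\ge cm^2\delta\ge c\sqrt N/p$. ■
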